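# The Complexity of Existence of Global Minima for Linearly Constrained Cubic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the computational complexity of minimizing a rational polynomial of degree at most three over a rational polyhedral set. Deciding whether the objective takes a nonpositive value, and deciding whether a global minimum fails to exist, are both complete for $\mathrm{NP}^{\mathrm{PosSLP}}$. This is the class NP with an oracle for the sign of an integer given by a straight-line program. The first question is known to be NP-complete for degree two, and complete for the existential theory of the reals for degree four. Our upper bound comes from an approximation result that needs no convexity or nondegeneracy: for every cubic function on a polytope in $\Re^n$, some sequence of $O(n^4(k+\log n))$ arithmetic operations on the data, depending on the instance, yields a feasible point whose value is optimal to within $2^{-2^k}$ times the range of the function. Our lower bound comes from an exact simulation of arithmetic by cubic functions. It also shows that global minima can be doubly exponentially large.

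**Key words.** Solution existence, global minima, cubic optimization, Frank-Wolfe theorem, straight-line programs, Newton's method, copositive tensors.

## 1 Introduction

We study the linearly constrained problem

$$\begin{array}{rl}\text{minimize} & f(x)\\ \text{subject to} & x\in X=\{x\in\Re^n \mid Bx\le b\},\end{array}\tag{P}$$

where $f$ is *cubic*, by which we mean a polynomial of degree at most three. Let $f^*\in[-\infty,\infty]$ be the infimum of (P). For rational data written in binary, with $n$ part of the input, we ask how hard the following questions are.

- **(Q1)** Is there an $x\in X$ with $f(x)\le 0$?
- **(Q2)** Is there an $x\in X$ with $f(x)<0$?
- **(Q3)** Does (P) fail to have a global minimum?

Frank and Wolfe [9] proved that a finite $f^*$ is attained when $f$ is quadratic. Andronov, Belousov and Shironin [4] proved the same for cubic $f$; also see [11]. The statement is false in degree four, where testing attainment is NP-hard [1]. Tseng and Ozdaglar [17] derived the Frank-Wolfe theorem and many related results from the notion of a function retracting along its directions of unboundedness. They left open whether the cubic case fits their framework [17, Sec. 6].

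Degree three has also been the unresolved case for complexity. For quadratic $f$, (Q1) is NP-complete [12], [18], and a global minimum, if one exists, can be chosen rational and of polynomial size. For degree four, (Q1) is complete for the class $\exists\mathbb R$ of problems reducible to the existential theory of the reals; see [14]. For cubic $f$, the solutions may all be irrational [7], and Ahmadi and Zhang [2] showed that questions about local minima are tied to semidefinite feasibility. Ari, Del Pia and Hildebrand [5] studied the integer version in fixed dimension. To our knowledge, it was not known whether (Q1)–(Q3) behave as in degree two or as in degree four.

In this paper, we show that all three questions are complete for the middle class in the chain

$$\mathrm{NP}\ \subseteq\ \mathrm{NP}^{\mathrm{PosSLP}}\ \subseteq\ \exists\mathbb R .$$

Neither inclusion is known to be strict or to be an equality. The middle class is defined in Sec. 2. In Sec. 3, we prove that the minimum value of a cubic function on a polytope can be approached to doubly exponential accuracy by a short sequence of arithmetic operations, however ill-conditioned the problem is. In Sec. 4, we answer the question of Tseng and Ozdaglar affirmatively, and we use attainment and Sec. 3 to place (Q1)–(Q3) in $\mathrm{NP}^{\mathrm{PosSLP}}$. In Sec. 5, we prove the matching hardness. In Sec. 6, we obtain the complexity of copositivity for cubic forms, a hardness result for cubic functions that are strongly convex on a box, and examples whose global minima are doubly exponentially large.

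Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. For a positive semidefinite matrix $H$, we write $H[u,v]=u^THv$ and $\|u\|_H=H[u,u]^{1/2}$. The imaginary unit is $\mathrm i$. Hardness always refers to polynomial-time many-one reductions.

## 2 Straight-Line Programs

A number with exponentially many digits may still have a short description as the result of a computation. We recall the relevant notions from Allender, Bürgisser, Kjeldgaard-Pedersen and Miltersen [3].

**Definition 1** A *straight-line program* on given real data is a finite sequence of operations $+,-,\times,\div$. Each operand is the constant $1$, one of the data, or the result of an earlier operation, and no divisor is zero. The *length* is the number of operations. The program *computes* a vector if every component is among its results.

No other constants are allowed. A positive integer $e$ and the numbers $2^{\pm e}$ can be computed from $1$ with $O(1+\log e)$ operations. In particular, $2^{2^k}$ takes $k+1$ operations.

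**Definition 2** PosSLP is the problem of deciding whether the last result of a division-free straight-line program without data is positive. $\mathrm{NP}^{\mathrm{PosSLP}}$ is the class of languages accepted in nondeterministic polynomial time with an oracle for PosSLP.

Such an oracle also decides the sign of any result of a program with divisions and rational data, since numerators and denominators can be carried separately. PosSLP lies in the counting hierarchy, and comparing a sum of square roots with an integer takes polynomial time with a PosSLP oracle [3], [16]. It is not known whether PosSLP is in NP.

For the hardness proof we need programs whose values stay bounded.

**Definition 3** A *bounded program* is a sequence of nodes $t_1,t_2,\dots$. Each node is one of the input bits $\xi_1,\dots,\xi_m\in\{0,1\}$, a constant $0$ or $1$, or a *gate*

$$t=t't'',\qquad t=(t'+t'')/2,\qquad\text{or}\qquad t=(t'-t'')/2,\tag{1}$$

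where $t',t''$ are earlier nodes. A nonempty set of gates is designated as the *outputs*. The program is *satisfiable* if some $\xi\in\{0,1\}^m$ makes all outputs positive.

All nodes of a bounded program take values in $[-1,1]$.

**Lemma 1** Every language in $\mathrm{NP}^{\mathrm{PosSLP}}$ reduces to satisfiability of bounded programs whose outputs are nonzero for every $\xi$. For PosSLP itself, one can take $m=0$.

**Proof.** Fix an oracle machine for the language and an input word. By padding, we may assume that the machine makes exactly $N$ queries, with $N$ polynomially bounded, and that each query asks whether $v_N>0$, where

$$v_0=1,\qquad v_j=\Big(\sum_{l<j}\alpha_{jl}v_l\Big)\Big(\sum_{l<j}\beta_{jl}v_l\Big),\qquad \alpha_{jl},\beta_{jl}\in\{-1,0,1,2\}.$$

Indeed, addition, subtraction, multiplication and copying all have this form. Encode each coefficient by two bits as $2\xi'+\xi''-1$, and each oracle answer by one bit. The Cook-Levin construction gives a 3-CNF formula in these and auxiliary bits. It expresses that the machine has an accepting run in which it makes the encoded queries and receives the encoded answers.

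For each clause, form the integer $2\sigma-1$, where $\sigma$ is the sum of its literals. For each query with answer bit $\xi'$, form $(2\xi'-1)(2v_N-1)$. These integers are odd, and one division-free program of polynomial length computes them from the bits. They are all positive exactly when the bits describe an accepting run with correct oracle answers. For PosSLP, we use only the integer $2v-1$, where $v$ is the given number.

Finally, represent each value of this program as $\nu/\eta$ with $\eta>0$, taking $\eta=1$ for bits and constants. For products and for sums or differences, use respectively the pairs

$$(\nu'\nu'',\ \eta'\eta''),\qquad \big((\nu'\eta''\pm\nu''\eta')/2,\ (\eta'\eta''+0)/2\big).$$

This is a bounded program. Its outputs are the numerators of the odd integers formed above. ■

## 3 Main Approximation Result

In this section the data are arbitrary real numbers. Newton's method doubles the number of correct digits at each step, which is the usual way of obtaining PosSLP upper bounds [3], [8], [16]. The obstacle here is that the Hessian at a global minimum can be singular or nearly so. The region of quadratic convergence may then be too small to be located with polynomially many bits.

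**Example 1** For $0<\epsilon<1$, the function $g(u)=u_1^2+\epsilon^2u_2^2+2\epsilon u_1u_2^2$ is minimized over the unit ball at $0$. Its Hessian is indefinite whenever $u_1<-\epsilon/2$.

We overcome this by using minimality over a whole ball to bound the third derivative by the second. Let $g$ be cubic on $\Re^n$, and suppose that $u^*\in\Re^n$ and $\omega\ge0$ satisfy

$$0\le g(u^*+h)-g(u^*)\le\omega\qquad\forall\,\|h\|\le1.\tag{2}$$

Let $H=\nabla^2g(u^*)$, which is positive semidefinite. Let $T$ be the constant third derivative of $g$, a symmetric trilinear form. Then

$$g(u^*+h)-g(u^*)=\tfrac12\|h\|_H^2+\tfrac16T[h,h,h].\tag{3}$$

The next lemma is a quantitative version of the third-order condition for local minima in [2]. It plays the role that self-concordance plays in [13].

**Lemma 2** If (2) holds, then, for all $u,v,w\in\Re^n$,

$$|T[u,v,w]|\le\tfrac92\big(\|u\|\,\|v\|_H\|w\|_H+\|u\|_H\|v\|\,\|w\|_H+\|u\|_H\|v\|_H\|w\|\big).$$

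**Proof.** Applying (2) and (3) to $\pm h$ with $\|h\|=1$, and then scaling, gives

$$|T[h,h,h]|\le3\|h\|\,\|h\|_H^2\qquad\forall\,h\in\Re^n.\tag{4}$$

This inequality remains true with $H+\epsilon I$ in place of $H$. By letting $\epsilon\downarrow0$ afterwards, we may assume that $H$ is positive definite. By homogeneity, we may also assume that $\|u\|_H=\|v\|_H=\|w\|_H=1$.

For $s\in\{-1,1\}^3$, let $h_s=s_1u+s_2v+s_3w$. Then

$$T[u,v,w]=\frac1{48}\sum_s s_1s_2s_3\,T[h_s,h_s,h_s].$$

By (4), each of the eight terms has absolute value at most $27(\|u\|+\|v\|+\|w\|)$. ■

Lemma 2 fails in degree four, as $g(u)=(u_1-u_2^2)^2$ shows at $u^*=0$.

We now run Newton's method on a growing sequence of subspaces, releasing the directions of largest curvature first. Treating the scales in order is reminiscent of the layered steps of Vavasis and Ye [19]. Here only a crude approximation of the directions is needed.

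Let $\sigma_1^2\ge\dots\ge\sigma_n^2$ be the eigenvalues of $H$, with $\sigma_j\ge0$. Let $U$ be an orthogonal matrix whose columns are corresponding eigenvectors. Let $W$ be any matrix with $\|W-U\|\le1/3$, and let $W_j$ consist of its first $j$ columns. A *Newton step of level $j$* is the map

$$u\ \mapsto\ u-W_j\big(W_j^T\nabla^2g(u)W_j\big)^{-1}W_j^T\nabla g(u).\tag{5}$$

**Lemma 3** Suppose that (2) holds. Let $K\ge1$ be an integer, let $\theta=2^{-2^K}$, and let $r$ be the number of indices $j$ with $\sigma_j>\theta\sigma_1$. Start from any $u^0$ with $\|u^0-u^*\|\le2^{-12}$ and, for $j=1,\dots,r$ in turn, take $K+1$ Newton steps of level $j$. Then all steps are well defined, and the final point $\hat u$ satisfies

$$\|\hat u-u^*\|\le1,\qquad g(\hat u)-g(u^*)\le\theta\omega.$$

**Proof.** If $\sigma_1=0$, then $r=0$ and $g$ is constant by (3) and (4). So assume that $\sigma_1>0$. Put $\delta=2^{-12}$, $\tau_j=\sigma_j$ for $j\le r$, and $\tau_{r+1}=\theta\sigma_1$. Let $V_j$ be the range of $W_j$, with $V_0=\{0\}$. Write the current iterate as $u^*+h$, and let $h^0=u^0-u^*$.

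We show by induction that, once the levels below $j$ are completed,

$$h\in h^0+V_{j-1},\qquad \|h\|_H\le27\delta\tau_j .\tag{6}$$

This is clear for $j=1$. Assume it for some $j\le r$, and put $\rho=\tau_{j+1}/\tau_j\in[\theta,1]$.

*A reference point.* Let $\Pi$ be the orthogonal projection onto the span of the first $j$ columns of $U$. For $v=W_jz$, we have $\|\Pi v\|\ge\frac23\|z\|$ and $\|v\|\le\frac43\|z\|$. Hence $W_j$ has full column rank, $\Pi$ maps $V_j$ onto the range of $\Pi$, and

$$\|v\|\le2\|\Pi v\|\le2\|v\|_H/\tau_j\qquad\forall\,v\in V_j.\tag{7}$$

Choose $v^0\in V_j$ with $\Pi v^0=\Pi h^0$, and let $y=h^0-v^0$. Since $\Pi y=0$,

$$\|y\|\le3\delta,\qquad\|y\|_H\le3\delta\tau_{j+1}.\tag{8}$$

Every iterate of level $j$ has the form $h=y+v$ with $v\in V_j$. We measure it by $e=\|v\|_H/\tau_j$. By (6) and (8), initially $e\le30\delta$.

*One step.* Suppose that $e\le30\delta$. By (7) and (8), $\|h\|\le63\delta$ and $\|h\|_H\le33\delta\tau_j$. For $w\in V_j$, Lemma 2 and (7) give

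$$|T[h,w,w]|\le\tfrac92(63\delta+4\cdot33\delta)\|w\|_H^2\le\tfrac12\|w\|_H^2 .$$

Thus the Hessian $A=H+T[h,\cdot,\cdot]$ at the current iterate satisfies $A[w,w]\ge\frac12\|w\|_H^2$ on $V_j$, and the step (5) is well defined. Let $y+v^+$ be the next value of $h$. For all $w\in V_j$,

$$\begin{aligned}A[v^+,w]&=A[v,w]-H[h,w]-\tfrac12T[h,h,w]\\&=-H[y,w]-\tfrac12T[y,y,w]+\tfrac12T[v,v,w].\end{aligned}$$

By Lemma 2, (7) and (8),

$$\tfrac12|T[y,y,w]|\le27\delta\|y\|_H\|w\|_H,\qquad\tfrac12|T[v,v,w]|\le\tfrac{27}2\tau_je^2\|w\|_H.$$

Taking $w=v^+$ yields $\frac12\|v^+\|_H\le2\|y\|_H+\frac{27}2\tau_je^2$. Therefore the next value of $e$ satisfies

$$e^+\le27e^2+12\delta\rho\le\max\{54e^2,\ 24\delta\rho\}.\tag{9}$$

*Completing the level.* Since $54\cdot30\delta<1/2$, (9) preserves the bound $e\le30\delta$. It also shows inductively that, after $\ell$ steps,

$$e\le\max\{2^{-2^\ell}/54,\ 24\delta\rho\}.$$

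For $\ell=K+1$, we have $2^{-2^\ell}=\theta^2\le\rho/4\le54\cdot24\delta\rho$, so that $e\le24\delta\rho$. Together with (8), this gives $\|h\|_H\le27\delta\tau_{j+1}$, which completes the induction.

At the final point, $\|h\|\le63\delta<1$ and $\|h\|_H\le27\delta\theta\sigma_1$. Adding (3) for the two signs of a leading unit eigenvector shows that $\sigma_1^2\le2\omega$. By (3) and (4), $g(\hat u)-g(u^*)\le\|h\|_H^2\le\theta\omega$. ■

**Proposition 1 (Short Programs for Near-Optimal Points)** Suppose that $X$ is nonempty and bounded, and let $\omega=\max_Xf-f^*$. For every integer $k\ge1$, there is a straight-line program on the entries of $B,b$ and the coefficients of $f$ that computes a point $\hat x\in X$ with

$$f(\hat x)-f^*\le2^{-2^k}\omega .$$

Its length is at most $Cn^4(k+\log n)$, where $C$ is an absolute constant.

**Proof.** Let $K=k+\lceil\log_2n\rceil+3$ and $\theta=2^{-2^K}$, so that $(9n+1)\theta\le2^{-2^k}$. By Carathéodory's theorem, some global minimum lies in a simplex $S$ whose vertices are vertices of $X$.

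We first remove small barycentric coordinates. Suppose that a minimizer $x$ of $f$ over $S$ has coordinate $\lambda<\theta$ at a vertex $v$. Write $x=(1-\lambda)x'+\lambda v$, with $x'$ in the opposite facet. The cubic function $t\mapsto f((1-t)x'+tv)$ varies by at most $\omega$ on $[0,1]$. By Markov's inequality for polynomials, its derivative there is at most $9\omega$ in absolute value. Hence $f(x')\le f(x)+9\theta\omega$, and we replace $S$ by this facet.

After at most $n$ replacements, we have a simplex $S$ with vertices $v_0,\dots,v_p$ and a minimizer $x^*=\sum_i\lambda_iv_i$ of $f$ over $S$ such that

$$\lambda_i\ge\theta\quad\forall\,i,\qquad f(x^*)\le f^*+9n\theta\omega .$$

Each $v_i$ solves a nonsingular system formed by $n$ rows of $Bx=b$. Gaussian elimination, with suitable pivots fixed in the program, computes all the $v_i$ with $O(n^4)$ operations. If $p=0$, we are done.

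Otherwise, number the vertices so that $\lambda_0$ is the largest coordinate. For $i=1,\dots,p$, let $s_i$ be the power of $2$ with $\lambda_i/(2n)<s_i\le\lambda_i/n$. Since $\lambda_i\ge\theta$, each $s_i$ can be computed with $O(K)$ operations. For $u\in\Re^p$, define

$$x(u)=v_0+\sum_{i=1}^ps_iu_i(v_i-v_0),\qquad g(u)=f(x(u)).$$

Then $x^*=x(u^*)$ with $u_i^*=\lambda_i/s_i\in[n,2n)$. If $\|h\|\le1$, the barycentric coordinates of $x(u^*+h)$ are $\lambda_i+s_ih_i\ge0$ and $\lambda_0-\sum_is_ih_i\ge0$. So $x(u^*+h)\in S$, and (2) holds.

We apply Lemma 3 in $\Re^p$. Obtain $u^0$ by rounding the entries of $u^*$ to multiples of $2^{-12}/n$. Obtain $W$ by rounding the entries of $U$ to multiples of $1/(3n)$. Each rounded entry is a quotient of integers of magnitude $O(n^2)$, so it can be computed from $1$ with $O(1+\log n)$ operations. There are at most $n(K+1)$ Newton steps, and each takes $O(n^3)$ operations, including the evaluation of $\nabla g$ and $\nabla^2g$ by the chain rule.

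The total length is $O(n^4K)$. The point $\hat x=x(\hat u)$ lies in $S$ and satisfies $f(\hat x)\le f^*+(9n+1)\theta\omega$. ■

Two comments on Prop. 1 are in order.

1. The program depends on the instance through the choice of $S$, the $s_i$, $u^0$, $W$, $r$ and the pivots. We do not claim that these can be found efficiently. They will be guessed.

2. No condition number enters the length, and the set of global minima need not be finite.

## 4 The Cubic Frank-Wolfe Theorem

To turn Prop. 1 into certificates for (Q1) and (Q3), we need to know that a finite $f^*$ is attained. This is the theorem of [4]. We derive it from retraction, as asked in [17]. The argument is related to those in [7, Sec. 5] and [11].

The case of [17, Prop. 1] without constraint functions implies the following. Let $f_0$ be proper and lower semicontinuous, with infimum $0$. Suppose that every sequence with $\|x^k\|\to\infty$, $x^k/\|x^k\|\to d$ and $f_0(x^k)\to0$ satisfies $f_0(x^k-d)\le f_0(x^k)$ for all large $k$. Then $f_0$ attains its infimum. The next lemma verifies this hypothesis for the function equal to $f-f^*$ on $X$ and to $\infty$ elsewhere.

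**Lemma 4** Suppose that $f^*$ is finite. Let $x^k\in X$ satisfy $\|x^k\|\to\infty$ and $x^k/\|x^k\|\to d$, with $\{f(x^k)\}$ bounded. Then $x^k-d\in X$ and $f(x^k-d)\le f(x^k)$ for all large $k$.

**Proof.** We have $Bd\le0$, and the slack at $x^k$ of each row $B_i$ with $B_id<0$ tends to $\infty$. So $x^k-d\in X$ for large $k$. Since $f(x^k)/\|x^k\|^3\to0$, the part of $f$ of degree three vanishes at $d$. Therefore

$$f(y+td)=f(y)+\beta(y)t+\alpha(y)t^2,$$

where $\alpha$ is affine and $\beta$ has degree at most two.

Let $Y$ be the polyhedral set defined by the constraints with $B_id=0$. Below, $C$ denotes various constants independent of $y$ and $t$. If $y\in Y$ and $t\ge C(1+\|y\|)$, then $y+td\in X$. Hence $\alpha\ge0$ on $Y$. Let $\alpha_0=\min_Y\alpha$, and let $Y_0$ be the face of $Y$ on which $\alpha=\alpha_0$. We claim that

$$\beta(y)\ge-C\alpha_0(1+\|y\|)\qquad\forall\,y\in Y_0.\tag{10}$$

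If $\alpha_0=0$, this holds because $f$ is bounded below on $X$. Suppose that $\alpha_0>0$, and let $\beta_2$ be the quadratic part of $\beta$. If $\beta_2(e)<0$ for a recession direction $e$ of $Y_0$, fix $y^0\in Y_0$ and take $y=y^0+se$ and $t=-\beta_2(e)s^2/(2\alpha_0)$. For large $s$, the point $y+td$ is feasible and has value $-\beta_2(e)^2s^4/(4\alpha_0)+O(s^3)$, a contradiction. Thus $\beta_2\ge0$ on the recession cone of $Y_0$. Since $Y_0$ is the sum of this cone and a polytope, (10) follows.

By Hoffman's error bound [10], each $y\in Y$ is within distance $C(\alpha(y)-\alpha_0)$ of $Y_0$. Since $\alpha$ and $\nabla\beta$ are affine, (10) then gives

$$\beta(y)\ge-C\alpha(y)(1+\|y\|)\qquad\forall\,y\in Y.$$

Let $t^k=\|x^k\|$ and $y^k=x^k-t^kd\in Y$. Then $\|y^k\|/t^k\to0$, so that

$$f(x^k)-f(x^k-d)=\beta(y^k)+(2t^k-1)\alpha(y^k)\ge0$$

for all large $k$. ■

We also use a standard separation bound. Consider $s$ strict or weak polynomial inequalities of degree at most three in $n+1$ variables, with integer coefficients of at most $\tau$ bits. Let $\Gamma\subseteq\Re$ be the projection of their solution set onto the last coordinate. Then every nonzero boundary point $\gamma$ of $\Gamma$ satisfies

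$$\big|\log_2|\gamma|\big|\le\tau(3s)^{cn},\tag{11}$$

where $c$ is an absolute constant. This follows from the bound on the coefficients produced by quantifier elimination [6, Thm. 14.16] and Cauchy's bounds on the roots of a polynomial.

**Proposition 2** The problems (Q1), (Q2), (Q3) belong to $\mathrm{NP}^{\mathrm{PosSLP}}$.

**Proof.** Let $L$ be the input length. Emptiness of $X$ is decided by linear programming, so assume that $X\ne\emptyset$. Since a finite $f^*$ is attained, the three questions ask, respectively, whether $f^*\le0$, whether $f^*<0$, and whether $f^*=-\infty$.

Apply (11) to $\{\gamma\mid\exists\,x\in X,\ f(x)\le\gamma\}$. This gives a number $\Lambda=2^{2^{\pi(L)}}$, with $\pi$ a fixed polynomial, such that a finite nonzero $f^*$ satisfies $1/\Lambda\le|f^*|\le\Lambda$. For the three questions, put respectively

$$\gamma=\frac1{3\Lambda},\qquad\gamma=-\frac2{3\Lambda},\qquad\gamma=-2\Lambda,$$

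and let $\gamma'=\gamma+1/(3\Lambda)$. In each case,

$$\text{the answer is yes}\quad\Leftrightarrow\quad f^*<\gamma\quad\Leftrightarrow\quad f^*<\gamma'.$$

The machine guesses a straight-line program of polynomial length that computes a point $\hat x$. It uses the oracle to check that no divisor is zero, that $B\hat x\le b$, and that $f(\hat x)<\gamma'$. If all checks succeed, the answer is yes.

Conversely, suppose that $f^*<\gamma$. Apply (11) to the nonempty set

$$\{R\mid\exists\,x\in X,\ f(x)<\gamma,\ -R\le x_i\le R\ \ \forall\,i\}.$$

After clearing denominators, its defining inequalities have coefficients of $2^{\mathrm{poly}(L)}$ bits. Hence the set contains $R=2^{2^{\pi'(L)}}$, where $\pi'$ is another fixed polynomial. On the polytope $X\cap[-R,R]^n$, the minimum of $f$ is below $\gamma$, and $|f|\le2^{2^{\mathrm{poly}(L)}}$. The data of this polytope and of $f$ can be computed from $1$ with polynomially many operations. Prop. 1, with a suitable $k$ polynomial in $L$, gives a program of polynomial length that passes the checks. ■

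## 5 Cubic Functions That Carry Out Arithmetic

The usual penalty $(c-ab)^2$ for a multiplication has degree four. For complex numbers $a,b,c$, however,

$$|c-ab|^2-(|a|^2-1)(|b|^2-1)=|c|^2-2\,\mathrm{Re}(\bar c\,ab)+|a|^2+|b|^2-1\tag{12}$$

is cubic in the real and imaginary parts. The subtracted term vanishes to second order where $|a|=|b|=1$. We therefore store each real number $t$ as the point

$$\kappa(t)=\frac{1+\mathrm it}{1-\mathrm it}$$

of the unit circle. Note that $\kappa(0)=1$, $\kappa(1)=\mathrm i$, and $\mathrm{Im}\,\kappa(t)=2t/(1+t^2)$.

Consider a gate (1) of a bounded program. For complex variables $a',a'',c$, let $G=1+a'+a''+c$. According to the type of the gate, let

$$N=a'+a''-1-c,\qquad N=\mathrm i(1-c),\qquad\text{or}\qquad N=\mathrm i(a''-a').$$

Put $p=G+\mathrm iN$ and $q=G-\mathrm iN$. These are affine functions of $a',a'',c$. Now suppose that

$$a'=\kappa(t'),\qquad a''=\kappa(t''),\qquad c=a'a'',\qquad\tilde c=a'\,\overline{a''}.\tag{13}$$

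The identities $1+\kappa(t)=2/(1-\mathrm it)$ and $\mathrm i(1-\kappa(t))=t(1+\kappa(t))$ show that $N=tG$, where $t$ is the value of the gate. Hence

$$q\,\kappa(t)=p,\qquad|q|^2=\frac{16(1+t^2)}{(1+t'^2)(1+t''^2)}\in[4,32].\tag{14}$$

Moreover, under (13), $|q|^2$ equals a real affine function $\ell$ of the real and imaginary parts of $a',a'',c,\tilde c$. To obtain $\ell$, expand $q\bar q$ and substitute

$$|a'|^2=|a''|^2=|c|^2=1,\qquad a'\,\overline{a''}=\tilde c,\qquad c\,\overline{a'}=a'',\qquad c\,\overline{a''}=a',$$

together with the conjugate relations. The coefficients of $\ell$ are rational and depend only on the type of the gate.

Given a bounded program, we go through its nodes in order and introduce *blocks* of variables, each with a penalty. An input or a constant receives one complex variable $a$. A gate whose arguments have the variables $a',a''$ receives four blocks $c,\tilde c,s,a$, in this order. The block $s$ is real and the others are complex.

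| Block | Penalty |
|---|---|
| $a$ of an input | $(\mathrm{Re}\,a)(\mathrm{Im}\,a)+(\mathrm{Re}\,a+\mathrm{Im}\,a-1)^2$ |
| $a$ of a constant $t$ | $\lvert a-\kappa(t)\rvert^2$ |
| $c$ | $\lvert c-a'a''\rvert^2-(\lvert a'\rvert^2-1)(\lvert a''\rvert^2-1)$ |
| $\tilde c$ | $\lvert\tilde c-a'\,\overline{a''}\rvert^2-(\lvert a'\rvert^2-1)(\lvert a''\rvert^2-1)$ |
| $s$ | $(s-\ell)^2$ |
| $a$ of a gate | $\lvert qa-p\rvert^2-(\lvert a\rvert^2-1)(\lvert q\rvert^2-s)$ |

All penalties are cubic. This follows from (12) and from the fact that the last one equals

$$s|a|^2-2\,\mathrm{Re}(qa\bar p)+|p|^2+|q|^2-s.\tag{15}$$

Number the blocks $1,\dots,J$, and let $g_j$ be the penalty of block $j$. Collect all real coordinates in a vector $x\in\Re^n$. For $\xi\in\{0,1\}^m$, let $x(\xi)$ record the correct computation on input $\xi$. That is, $a=\kappa(t)$ at every node, $c$ and $\tilde c$ are given by (13), and $s=|q|^2$.

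Define lower bounds $l\in\Re^n$ as follows. The bound is $0$ for both coordinates of each input and for $\mathrm{Im}\,a$ at each output. It is $4$ for each $s$, and $-1$ for all other coordinates. Let

$$S=\Big\{x\ge l\ \Big|\ \sum_i(x_i-l_i)\le28n\Big\},\qquad Q=\{x\mid l_i\le x_i\le l_i+28n\ \ \forall\,i\}.$$

The simplex $S$ is contained in the box $Q$. If $\xi$ makes all outputs positive, then $x(\xi)\in S$.

**Lemma 5** One can compute in polynomial time rational numbers $\mu,\epsilon>0$ such that the cubic function $F=\sum_{j=1}^J\mu^jg_j$ has the following properties.

(a) $F(x(\xi))=0$ for every $\xi$.

(b) For every $x\in Q$, there is a $\xi$ with $F(x)\ge\epsilon\|x-x(\xi)\|^2$.

(c) If $m=0$, so that there is only one point $x(\xi)$, then $\nabla^2F(x)\succeq\epsilon I$ and $F(x)\le\|x-x(\xi)\|^2$ for all $x\in Q$.

**Proof.** Part (a) follows from (13) and (14).

Except at inputs, the table writes $g_j$ as $|r_j|^2-\phi_j\psi_j$, where we take $\phi_j=\psi_j=0$ if there is no second term. The polynomials $r_j,\phi_j,\psi_j$ have degree at most two and vanish at every $x(\xi)$. They involve only blocks $1,\dots,j$, and $\psi_j$ does not involve block $j$.

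Up to the naming of variables, all these polynomials come from a fixed finite list. The cube $\Omega=[-32n,32n]^n$ contains $Q$ and every $x(\xi)$. So, for an absolute integer constant $c_0\ge1$, the number $M=c_0n$ is a Lipschitz constant for $r_j,\phi_j,\psi_j$ on $\Omega$ and a bound for $\|\nabla^2g_j\|$ on $\Omega$. Put $\mu=1/(100M^4)$ and $\epsilon=\mu^J/4$.

(b) Fix $x\in Q$. For each input, choose the bit $0$ if $\mathrm{Re}\,a\ge\mathrm{Im}\,a$, and the bit $1$ otherwise. This defines $\xi$. Let $d_j$ be the norm of block $j$ of $x-x(\xi)$, and let $E_j=\sum_{i<j}d_i^2$. We claim that

$$g_j(x)\ge\tfrac13d_j^2-4M^4E_j.\tag{16}$$

For an input $a=u+\mathrm iv$, we may assume by symmetry that $u\ge v\ge0$. Then

$$d_j^2=(u-1)^2+v^2\le2(u+v-1)^2+3v^2\le3g_j(x).$$

For any other block, replace the earlier blocks of $x$ by those of $x(\xi)$. At the resulting point, $|r_j|$ equals $d_j$ or $|q|d_j$, where $|q|\ge2$ by (14). Consequently,

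$$|r_j(x)|\ge d_j-M\sqrt{E_j},\qquad|\phi_j(x)|\le M\big(d_j+\sqrt{E_j}\big),\qquad|\psi_j(x)|\le M\sqrt{E_j}.$$

It follows that

$$|r_j(x)|^2\ge\tfrac12d_j^2-M^2E_j,\qquad|\phi_j(x)\psi_j(x)|\le\tfrac16d_j^2+\big(\tfrac32M^4+M^2\big)E_j,$$

which proves (16). Summing with the weights $\mu^j$ gives

$$F(x)\ge\Big(\frac13-\frac{4M^4\mu}{1-\mu}\Big)\sum_j\mu^jd_j^2\ge\epsilon\|x-x(\xi)\|^2.\tag{17}$$

(c) The Hessian of $g_j$ with respect to block $j$ alone is $2I$ or, by (15), $2sI$, and $s\ge4$ on $Q$. For $h\in\Re^n$, let $d_j$ now denote the norm of block $j$ of $h$, and define $E_j$ as before. Then, on $Q$,

$$h^T\nabla^2g_j(x)h\ge2d_j^2-2Md_j\sqrt{E_j}-ME_j\ge d_j^2-2M^2E_j.$$

Summing as in (17) gives $\nabla^2F(x)\succeq\epsilon I$. Finally, each $g_j$ vanishes together with its gradient at $x(\xi)$, and $\|\nabla^2F\|\le M\mu/(1-\mu)\le1$ on $\Omega$. This gives the upper bound on $F$. ■

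**Proposition 3 (Complexity of (P))** For cubic $f$ and rational data, (Q1), (Q2), (Q3) are $\mathrm{NP}^{\mathrm{PosSLP}}$-complete. The problems (Q1) and (Q2) remain complete when $X$ is a box, and also when $X$ is a simplex. The problem (Q3) remains complete when $f$ is a homogeneous cubic form and $X$ is the nonnegative orthant.

**Proof.** Membership is Prop. 2. For hardness, take a bounded program from Lemma 1. Append gates that compute the product $t_*$ of the squares of all outputs, leaving the set of outputs unchanged. For every $\xi$ and every output $t$, we then have $0<t_*\le|t|$.

Construct $F,\epsilon,S,Q$ as above, let $a_*$ be the variable $a$ of the node $t_*$, and put

$$f(x)=F(x)-\frac\epsilon{10}(\mathrm{Im}\,a_*)^2.\tag{18}$$

If $\xi$ satisfies the program, then $x(\xi)\in S$ and $f(x(\xi))<0$.

Suppose that the program is not satisfiable. Fix $x\in Q$, take $\xi$ from Lemma 5(b), and let $d=\|x-x(\xi)\|$. On input $\xi$, some output has a value $t<0$. Its variable satisfies $\mathrm{Im}\,a\ge0$ at $x$, so

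$$d\ge|\mathrm{Im}\,\kappa(t)|\ge|t|\ge t_*>0 .$$

Hence $|\mathrm{Im}\,a_*|\le2t_*+d\le3d$ at $x$, and $f(x)\ge\epsilon d^2/10>0$. This proves the hardness of (Q1) and (Q2), both for $X=S$ and for $X=Q$.

Let $v_0,\dots,v_n$ be the vertices of $S$, and define the cubic form

$$\tilde f(y)=\Big(\sum_{i=0}^ny_i\Big)^3f\Big(\frac{\sum_iy_iv_i}{\sum_iy_i}\Big).\tag{19}$$

Its coefficients can be computed in polynomial time. If the program is satisfiable, $\tilde f$ is unbounded below on the nonnegative orthant. Otherwise, $y=0$ is its unique global minimum there. This proves the hardness of (Q3). ■

## 6 Further Consequences

Prop. 3 says exactly what would be needed for degree three to behave like degree two or like degree four. It also settles the complexity of *copositivity* for cubic forms, meaning nonnegativity on the nonnegative orthant. For quadratic forms, that problem is coNP-complete [12].

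**Proposition 4**

(a) Each of (Q1)–(Q3) is in NP if and only if PosSLP is in NP.

(b) Each of (Q1)–(Q3) is $\exists\mathbb R$-hard if and only if $\exists\mathbb R=\mathrm{NP}^{\mathrm{PosSLP}}$.

(c) Deciding whether a rational cubic form is copositive is $\mathrm{coNP}^{\mathrm{PosSLP}}$-complete.

(d) The problems (Q1) and (Q2) are PosSLP-hard even when $X$ is a box and $f$ is strongly convex on $X$, with a given rational modulus.

**Proof.** An integer $v$ satisfies $v\le0$ if and only if $1-v>0$. So, if PosSLP is in NP, both oracle answers have short certificates and $\mathrm{NP}^{\mathrm{PosSLP}}=\mathrm{NP}$. Together with Prop. 3, this proves (a). Part (b) follows from Prop. 3, since (Q1) is in $\exists\mathbb R$. Part (c) follows from Prop. 2 for (Q2) and the reduction (19). For (d), use Lemma 1 with $m=0$. By Lemma 5(c), the function (18) satisfies $\nabla^2f\succeq\frac45\epsilon I$ on $Q$. ■

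When a quadratic function attains its infimum over a rational polyhedral set, it does so at a point whose norm is at most singly exponential in the input length [18]. Slot, Steurer and Wiedmer [15] proved the same for convex polynomials of any degree. The cubic Frank-Wolfe theorem admits no such bound.

**Proposition 5** For every $k\ge1$, there is a rational cubic function of $O(k)$ variables, with encoding length polynomial in $k$, that attains its infimum over the nonnegative orthant, and all of whose global minima $y$ there satisfy $\sum_iy_i\ge2^{2^k}$.

**Proof.** Consider the bounded program without inputs that forms $(1+0)/2$, squares it $k$ times, and then applies $t\mapsto(0-t)/2$. Its single output is $-2^{-2^k-1}$. Construct $F$ and $S$ as in Sec. 5, and let $\nu=\min_SF$.

The point $x(\xi)$ is not in $S$, so $\nu>0$ by Lemma 5(b). Raising the coordinate $\mathrm{Im}\,a$ of the output to $0$ moves $x(\xi)$ into $S$, by a distance of at most $2^{-2^k}$. Thus $\nu^{1/2}\le2^{-2^k}$ by Lemma 5(c).

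Define $\tilde F$ from $F$ as in (19), and consider $\tilde F(y)-3\sum_iy_i$. Its minimum over the points $y\ge0$ with $\sum_iy_i=\tau$ is $\nu\tau^3-3\tau$. Over $\tau\ge0$, this is minimized only at $\tau=\nu^{-1/2}\ge2^{2^k}$. ■

For cubic functions that are convex on $X$, Props. 2 and 4(d) leave a gap. We do not know whether, in that case, (Q1) can be decided in deterministic polynomial time with a PosSLP oracle.
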